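# Dimensionality Reduction on the Quantum Simplex: No Computable Bound for Trace Distance at Any Constant Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Any $n$ probability distributions can be replaced by distributions on $O(\varepsilon^{-2}\log n)$ outcomes whose Hellinger distances agree with the original ones up to a common scale and a factor $1+\varepsilon$. We study the same problem for density matrices, which form the quantum analogue of the simplex.

For the trace distance and any constant distortion, we prove that the required matrix size is not bounded by any computable function of $n$, even if the map is nonlinear and depends on the data. The same holds for the distance $\|\rho^{1/p}-\sigma^{1/p}\|_p$, and hence for the Schatten $p$-norm, whenever $1\le p<\infty$ and $p\ne2$. For the Bures distance there is no computable bound at some absolute distortion larger than 1, although distortion $\sqrt2+\varepsilon$ needs only logarithmic size. For the quantum Hellinger distance, logarithmic size suffices if distances may be rescaled. If they may not, no computable size achieves a certain absolute accuracy. The proofs start from the theorem $\mathrm{MIP}^*=\mathrm{RE}$.

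## 1 Introduction

When data consists of probability distributions, a reduced data set is most useful if it again consists of distributions. Kyng, Phillips and Venkatasubramanian [14] posed this problem for the Hellinger distance and solved it for an inner region of the simplex. Abdullah et al. [1] treated the whole simplex by allowing all distances to shrink by a common factor. The difficulty identified in [14] is positivity: a low-dimensional Euclidean copy of the data is easy to find, but it has to be placed inside a cone.

Quantum states, normalized covariance matrices and normalized kernels are positive semidefinite matrices of trace one. The simplex is the diagonal part of this set, and the usual distances between distributions extend to it. Given $n$ such matrices of arbitrary size, how large must $k$ be if they are to be replaced by $k\times k$ matrices of the same kind with approximately the same distances?

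For distributions, the issue is whether the dimension is logarithmic or polynomial in $n$. We show that for matrices it can exceed every computable function of $n$. Our results are as follows.

| Distance | No computable $k(n)$ suffices for | $k=O(\log n)$ suffices for |
|---|---|---|
| Trace, and its $p$-analogues with $1\le p<\infty$, $p\neq2$ | any constant distortion | distortion $O(\log n)$ |
| Bures | some absolute distortion above 1 | any fixed distortion above $\sqrt2$ |
| Hellinger | some absolute error, without rescaling | any fixed distortion above 1, with rescaling |

The middle column is the contribution of this paper. The last column follows from known methods.

### 1.1 Background

The Johnson–Lindenstrauss lemma [12] reduces $n$ Euclidean points to $O(\varepsilon^{-2}\log n)$ dimensions. In $\ell_1$, constant distortion can require polynomial dimension [7]. Polynomial dimension is always enough in $\ell_p$, both for $n$ points [3] and for $n$-dimensional subspaces [6].

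For the trace norm, Naor, Pisier and Schechtman [17] proved that distortion $D$ can require dimension $n^{\Omega(1/D^2)}$. Their bound applies to every subspace that contains the image, so a bound of that kind cannot exceed $n$. Regev and Vidick [18] considered the size of the matrices, as we do, and proved an exponential lower bound for distortion $1+1/\mathrm{poly}(n)$. The idea of using nonlocal games in this problem is theirs. These works left open whether matrices of polynomial size suffice at constant distortion. Theorem 3.1 answers this negatively. Harrow, Montanaro and Short [10] proved limitations for the more restricted class of maps given by quantum channels.

Kirchberg [13] related almost isometric linear embeddings into the trace class to Connes' embedding problem. That problem was settled by the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji et al. [11], which is our source of uncomputability. The work here lies in reaching nonlinear maps of arbitrarily large distortion, all exponents $p\ne2$, and the Bures distance at an unknown scale.

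### 1.2 Overview and Paper Outline

A perfect strategy for a game gives a family of projections. We show that a faithful low-dimensional copy of a suitable set of states yields small positive semidefinite matrices that nearly satisfy the same relations. These give a good strategy in small dimension, so a computable bound on the dimension would decide the halting problem.

Section 2 contains definitions and the two main results that we cite. Section 3 states our theorems and derives them from two rigidity lemmas, which are proved in Section 4. Appendix A contains a rounding argument.

## 2 Definitions

Let $\mathbb M_k$ be the complex $k\times k$ matrices and $\mathbb H_k$ the real subspace of Hermitian matrices. Let $\mathcal S_k$ be the set of *states*, that is, positive semidefinite (psd) matrices of trace one. Write $|X|=(X^*X)^{1/2}$, $\|X\|_p=(\operatorname{tr}|X|^p)^{1/p}$ and $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. A *set of states* is a subset of some $\mathcal S_d$, where $d$ is finite but unrestricted.

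**Distances.** For $1\le p<\infty$ put
$$d_p(\rho,\sigma)=\|\rho^{1/p}-\sigma^{1/p}\|_p .$$
Then $d_1$ is the *trace distance* and $d_2$ is the *Hellinger distance*.

An *amplitude* of a psd matrix $\rho$ is a square matrix $A$ with $AA^*=\rho$. The amplitudes of $\rho$ are exactly the matrices $AW$ with $W$ unitary. If $A,B$ are amplitudes of $\rho,\sigma$, the *Bures distance* is given by
$$d_B(\rho,\sigma)^2=\min_{W\text{ unitary}}\|A-BW\|_2^2=\|A\|_2^2+\|B\|_2^2-2\|A^*B\|_1. \tag{2.1}$$
We say that $B$ is *aligned* with $A$ if $\|A-B\|_2=d_B(\rho,\sigma)$. On diagonal states, $d_B$ and $d_2$ both equal the classical Hellinger distance. In general $d_B\le d_2\le\sqrt2\,d_B$ [2].

**Distortion.** A map $f$ between metric spaces has *distortion* $D$ if, for some $c>0$ and all $x,y$,
$$d(x,y)\le c\,d'(f(x),f(y))\le D\,d(x,y).$$
We use the following form of Bourgain's discretization theorem. It is [9, Theorem 1.3] with $\varepsilon=1/2$, combined with the volume bound on the size of a net.

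**Theorem 2.1** (Giladi, Naor and Schechtman). *There is an absolute integer $C_0$ with the following property. For $D\geq1$, every real normed space $X$ of dimension at most $m$ has a subset $\mathcal N$ of at most $(C_0m^2D)^m$ points such that, if $\mathcal N$ maps with distortion $D$ into a finite-dimensional normed space $Y$, then there is a random linear map $T:X\to Y$ satisfying, for every $x\in X$,*
$$\|Tx\|\le\tfrac32\|x\|\ \text{ almost surely},\qquad \mathrm E\|Tx\|\ge\frac{\|x\|}{2D}.$$

**Games.** A *game* $G$ consists of a finite set of questions, an answer set $\{1,\dots,\ell\}$ with $\ell\ge2$, a rational distribution on pairs of questions, and a list of *losing tuples* $(x,a,y,b)$ with $(x,y)$ in the support of the distribution. In a strategy of dimension $k$, two players share a unit vector in $\mathbb C^k\otimes\mathbb C^k$. Each answers a question by applying a measurement, that is, $\ell$ psd matrices summing to $I$. Let $\omega_k(G)$ be the largest winning probability in dimension $k$.

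A *solution* of $G$ is a family of orthogonal projections $P_{x,a}\in\mathbb H_d$, for some finite $d\geq 1$, such that
$$\sum_aP_{x,a}=I\ \text{ for every }x,\qquad P_{x,a}P_{y,b}=0\ \text{ for every losing tuple}.$$
This is the operator form of a perfect finite-dimensional synchronous strategy.

**Theorem 2.2** ([11]; last sentence [8]). *There are a rational $\gamma\in(0,1)$ and an algorithm that assigns a game $G_M$ to each Turing machine $M$, with the following properties. If $M$ halts, then $G_M$ has a solution. If $M$ does not halt, then $\omega_k(G_M)\le1-\gamma$ for all $k$. Moreover, the number of answers $\ell$ can be taken to be an absolute constant.*

See also [15, Corollary 18] for a version with explicit constants. The bound on $\ell$ is needed only for Theorem 3.2. We apply Theorem 2.2 through the following consequence.

**Lemma 2.3.** *There is no total computable function $k(M)$ such that $\omega_{k(M)}(G_M)>1-\gamma$ for every halting $M$.*

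*Proof.* Given $G$ and $k$, the statement $\omega_k(G)>1-\gamma$ is a first-order sentence over the reals, so it is decidable by Tarski's theorem. Deciding it for $G_M$ and $k(M)$ would decide whether $M$ halts. □

**Test pairs.** Given a solution of $G$, form a list $\mathcal T$ of *test pairs* $(P,P')$ consisting of

- $(P_{x,1}+\dots+P_{x,a-1},\ P_{x,a})$ for every question $x$ and $2\le a\le\ell$;
- $(P_{x,a},P_{y,b})$ for every losing tuple.

Every test pair satisfies $PP'=0$. The length $t$ of the list depends only on $G$. Let $\mathcal P$ be the set of all projections $P$, $P'$ and $P+P'$ arising from test pairs. Then $I\in\mathcal P$ and $|\mathcal P|\le3t$. We write $\tau=\frac1d\operatorname{tr}$ for the normalized trace on $\mathbb M_d$.

## 3 Main Results

**Theorem 3.1.** *Fix $1\le p<\infty$ with $p\ne2$. Let $D(n)\geq 1$ be a computable integer function with $D(n)=(\log n)^{o(1)}$, for example a constant. There is no computable function $k(n)$ such that every set of at most $n$ states, with the distance $d_p$, maps into $(\mathbb M_{k(n)},\|\cdot\|_p)$ with distortion $D(n)$. In particular, there is none for the target $(\mathcal S_{k(n)},d_p)$.*

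Since $n$ matrices span at most $n$ dimensions, there is also no computable bound on the matrix size needed to embed $n$-dimensional subspaces of the Schatten $p$-class with any constant distortion. For the target $(\mathbb M_k,\|\cdot\|_p)$ and any $D>1$, *some* finite $k(n)$ does suffice, by compactness of the Banach–Mazur compactum. The theorem says that it grows too fast to have a computable upper bound.

**Theorem 3.2.** *There is an absolute $\varepsilon_0>0$ such that no computable function $k(n)$ has either of the following properties.*

*(a) Every set of at most $n$ states admits a map $f$ into $\mathcal S_{k(n)}$ with $|d_2(f\rho,f\sigma)-d_2(\rho,\sigma)|\le\varepsilon_0$ for all pairs.*

*(b) Every set of at most $n$ states admits a map $f$ into $\mathcal S_{k(n)}$ and a number $c>0$ with $|c\,d_B(f\rho,f\sigma)-d_B(\rho,\sigma)|\le\varepsilon_0$ for all pairs.*

Because $d_B\le\sqrt2$, part (b) also excludes distortion $1+\varepsilon_0/2$.

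Part (a) cannot allow rescaling, as the shrinking argument of [1] shows. Apply the Johnson–Lindenstrauss lemma to the matrices $\sqrt{\rho_i}$, obtaining vectors $y_i\in\mathbb R^k$ orthogonal to $x_c=k^{-1/2}(1,\dots,1)$, with $k=O(\varepsilon^{-2}\log n)$. For small $u>0$, the vectors
$$uy_i+(1-u^2\|y_i\|^2)^{1/2}x_c$$
are nonnegative unit vectors. Their coordinatewise squares are diagonal states with Hellinger distortion $1+\varepsilon$, and hence Bures distortion $\sqrt2(1+\varepsilon)$.

Likewise, Theorem 3.1 cannot be extended to distortion $O(\log n)$. Bourgain's theorem [5] and [12] embed any $n$-point metric with that distortion in a Euclidean space of dimension $O(\log n)$. This space sits isometrically, up to scale, in the first row and column of a Hermitian matrix, and Lemma 3.5 below converts such matrices to states.

### 3.1 Overview of Proof

Both proofs end by applying the next lemma. It is an approximate version of the description of quantum correlations by Gram matrices of psd matrices [19], and it is proved in Appendix A. Throughout, put
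$$\eta=\frac{\gamma^2}{400\,\ell^5}.$$

**Lemma 3.1.** *Let $G$ have a solution, and let $Z_P\in\mathbb H_k$, $P\in\mathcal P$, be psd matrices with $\|Z_I\|_2\ge1/2$. Suppose that every test pair satisfies*
$$\langle Z_P,Z_{P'}\rangle\le\eta,\qquad\|Z_{P+P'}-Z_P-Z_{P'}\|_2\le\eta .$$
*Then $\omega_k(G)>1-\gamma$.*

Theorem 3.1 has three further steps. We first construct the matrices $Z_P$ from any linear map that nearly preserves equality in Clarkson's inequality. If $k$ is too small, every linear map must therefore miss equality by a fixed factor. We then take tensor powers, which raise this factor to an arbitrary power *without changing $k$*. Finally, Theorem 2.1 passes from linear maps to arbitrary maps on a finite set.

For the Bures distance, we obtain the matrices $Z_P$ from a four-point configuration that forces positivity at any scale.

### 3.2 Amplifying a small gap

Fix $p\in[1,\infty)$ with $p\ne2$, and let $s\in\{-1,1\}$ be the sign of $p-2$. For Hermitian $X,Y$ define
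$$\alpha(X,Y)=\|X\|_p^p+\|Y\|_p^p,\qquad \beta(X,Y)=\tfrac12\left(\|X+Y\|_p^p+\|X-Y\|_p^p\right),$$
and put $\Delta=s(\beta-\alpha)$ and $\Phi(X)=|X|^{p/2}$. The Clarkson–McCarthy inequality [16] states that $\Delta\ge0$, with equality exactly when $XY=0$. We need a stable form that does not depend on the size of the matrices. It is proved in Section 4.1.

**Lemma 3.2.** *We always have $\Delta\ge0$. There is a positive integer $C_p$, depending only on $p$, such that if $\alpha\le1$ and $\Delta\le1$, then*
$$\langle\Phi(X),\Phi(Y)\rangle\le C_p\Delta^{1/4},\qquad\|\Phi(X+Y)-\Phi(X)-\Phi(Y)\|_2\le C_p\Delta^{1/4}.$$

Put $g=\big(\eta/(C_pt^2)\big)^4$. This is a positive rational number computable from $G$. Given a solution, let $E\subset\mathbb H_d$ be the real span of $\mathcal P$.

**Lemma 3.3.** *Suppose that $G$ has a solution and $\omega_k(G)\le1-\gamma$. There are finitely supported positive measures $\mu,\nu$ on $E$ with*
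$$\int\|X\|_p^p\,d\mu=\int\|X\|_p^p\,d\nu>0$$
*such that every linear map $T:E\to\mathbb H_k$ satisfies*
$$\int\|TX\|_p^p\,d\nu\ge(1+g)\int\|TX\|_p^p\,d\mu. \tag{3.1}$$

*Proof.* We claim that every such $T$ satisfies
$$\sum_{\mathcal T}\Delta(TP,TP')\ge g\sum_{\mathcal T}\alpha(TP,TP'). \tag{3.2}$$
If not, scale $T$ so that the sum on the right is 1. Each test pair then has $\alpha\le1$ and $\Delta\le g$. Put $Z_P=\Phi(TP)$. For every test pair, both quantities in Lemma 3.2 are at most $\zeta=\eta/t^2$.

Some member $P$ of a test pair has $\|Z_P\|_2^2=\|TP\|_p^p\ge1/(2t)$. This $P$ has the form $P_{x,a}$ or $P_{x,1}+\dots+P_{x,a}$. By the test pairs of the first kind, $Z_P$ is within $\ell\zeta$ of a subsum of $\sum_aZ_{P_{x,a}}$, and $Z_I$ is within $\ell\zeta$ of the whole sum. A subsum of psd matrices has norm at most that of the whole sum. Hence
$$\|Z_I\|_2\ge(2t)^{-1/2}-2\ell\zeta\ge\frac1{2t}.$$
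The matrices $tZ_P$ now satisfy the hypotheses of Lemma 3.1, contradicting $\omega_k(G)\le1-\gamma$. This proves (3.2).

Consider the measures
$$\sum_{\mathcal T}(\delta_P+\delta_{P'})\qquad\text{and}\qquad\tfrac12\sum_{\mathcal T}(\delta_{P+P'}+\delta_{P-P'}).$$
Since $PP'=0$, they give the same positive integral to $\|X\|_p^p$. If $p>2$, call them $\mu$ and $\nu$ respectively, and (3.2) becomes (3.1). If $p<2$, exchange the names and use $1/(1-g)\ge1+g$. □

**Lemma 3.4.** *Suppose that $G$ has a solution. Let $D\ge1$ and an integer $N$ satisfy $(3D)^p<(1+g)^N$, and put $m=(3t)^N$. There is a set $\mathcal N$ of at most $(C_0m^2D)^m$ Hermitian matrices with the following property. If $(\mathcal N,\|\cdot\|_p)$ maps into $(\mathbb H_k,\|\cdot\|_p)$ with distortion $D$, then $\omega_k(G)>1-\gamma$.*

*Proof.* Let $E_N\subset\mathbb H_{d^N}$ be the real span of the matrices $X_1\otimes\dots\otimes X_N$ with $X_i\in E$. Its dimension is at most $m$. Take $\mathcal N\subset(E_N,\|\cdot\|_p)$ from Theorem 2.1. Suppose that $\mathcal N$ maps into $\mathbb H_k$ with distortion $D$, but that $\omega_k(G)\le1-\gamma$.

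Let $\mu_N,\nu_N$ be the images of the product measures $\mu^N,\nu^N$ under the tensor product. The Schatten norm is multiplicative on tensor products, so
$$\int\|X\|_p^p\,d\mu_N=\int\|X\|_p^p\,d\nu_N=:\Lambda>0 .$$

Let $T:E_N\to\mathbb H_k$ be linear. When all factors but one are fixed, $T(X_1\otimes\dots\otimes X_N)$ is a linear map from $E$ to the same space $\mathbb H_k$. Applying (3.1) to one factor at a time gives
$$\int\|TX\|_p^p\,d\nu_N\ge(1+g)^N\int\|TX\|_p^p\,d\mu_N .$$
Take expectations over the random map of Theorem 2.1 and use Jensen's inequality. This gives
$$(3/2)^p\Lambda\ge(1+g)^N(2D)^{-p}\Lambda,$$
contrary to the choice of $N$. □

**Lemma 3.5.** *Every finite subset of $(\mathbb H_d,\|\cdot\|_p)$ maps into $(\mathcal S_{d+1},d_p)$ with distortion 2.*

*Proof.* After translating by a multiple of $I$ and scaling, we may assume that every $X$ in the set is psd with $\|X\|_p^p\le1/2$. Send $X$ to $X^p\oplus(1-\|X\|_p^p)$. The function $r\mapsto(1-r^p)^{1/p}$ is 1-Lipschitz when $r^p\le1/2$. The images of $X$ and $Y$ are therefore at distance between $\|X-Y\|_p$ and $2\|X-Y\|_p$. □

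### 3.3 Configurations that force positivity

For the Bures distance the scale is unknown, so we work with psd matrices of arbitrary trace. Here and in Section 4.2, $\delta\in(0,1]$ is an error parameter. We write $X\approx Y$ if $\|X-Y\|_2\le C\delta^{c}$ for absolute constants $C,c>0$, and likewise for numbers. These constants do not depend on the sizes or traces of the matrices.

The following lemma concerns two points that have two different midpoints. It is proved in Section 4.2.

**Lemma 3.6.** *Let $0\le r\le1$, and let $\sigma_0,\sigma_+,\sigma_-,\sigma_1\in\mathbb H_k$ be psd. Suppose that each of the equalities*
$$d_B(\sigma_0,\sigma_\pm)=\frac r{\sqrt2},\quad d_B(\sigma_\pm,\sigma_1)=\frac r{\sqrt2},\quad d_B(\sigma_0,\sigma_1)=\sqrt2\,r,\quad d_B(\sigma_+,\sigma_-)=r$$
*holds up to an error $\delta$. Let $A=\sigma_0^{1/2}$, and let $M_\pm$ be amplitudes of $\sigma_\pm$ aligned with $A$. Then $2A-M_+-M_-\approx Z$ for some psd matrix $Z$.*

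For $Y,X\in\mathbb H_d$ write
$$[Y,X]=\frac1{\sqrt d}\begin{pmatrix}Y&0\\X&0\end{pmatrix}.$$
Given a solution, let $\mathcal C$ consist of the psd matrices $o$, $m_P^\pm$, $e_P$, $h_P$ ($P\in\mathcal P$) with respective amplitudes
$$[I,0],\qquad[I-\tfrac12P,\ \pm\tfrac12P],\qquad[I-P,\ P],\qquad[I+P,\ 0].$$
There are at most $13t$ of them, and each has trace at most 4. By (2.1), the squared Bures distance between the matrices with amplitudes $[Y,X]$ and $[Y',X']$ is
$$\tau\big(Y^2+X^2+Y'^2+X'^2-2|YY'+XX'|\big). \tag{3.3}$$

**Lemma 3.7.** *There is $\delta>0$, depending only on $\eta$, with the following property. If $\mathcal C$ maps to psd matrices in $\mathbb H_k$ so that every Bures distance changes by at most $\delta$, then $\omega_k(G)>1-\gamma$.*

*Proof.* Let $A$ be the square root of the image of $o$. For each $z\in\mathcal C$, choose an amplitude $A+v(z)$ of its image that is aligned with $A$. Let $w(z)$ be the amplitude of $z$ listed above, minus $[I,0]$. Define
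$$B_P=-v(m_P^+)-v(m_P^-).$$
The same combination of the vectors $w$ equals $[P,0]$.

By (3.3), the points $o,m_P^+,m_P^-,e_P$ have exactly the distances in Lemma 3.6, with $r^2=\tau(P)$. Applying that lemma to their images gives psd matrices $Z_P\approx B_P$.

Now fix a test pair $(P,P')$ and put $S=P+P'$. Give weight $\lambda_z=1/8$ to each of $m_P^\pm,m_{P'}^\pm,m_S^\pm$, and weight $1/4$ to $h_S$. Then $\sum_z\lambda_zw(z)=0$.

The blocks $Y,X$ of these seven points and of $o$ all commute and satisfy $Y\succeq|X|$. The absolute value in (3.3) can therefore be dropped, so $d_B(z,z')=\|w(z)-w(z')\|_2$ among these points. It follows that
$$\big|\|v(z)\|_2-\|w(z)\|_2\big|\le\delta,\qquad\|v(z)-v(z')\|_2\ge\|w(z)-w(z')\|_2-\delta .$$
Hence each of the 49 numbers
$$\langle v(z),v(z')\rangle-\langle w(z),w(z')\rangle$$
is at most $O(\delta)$. Their average with weights $\lambda_z\lambda_{z'}\ge1/64$ equals $\|\sum_z\lambda_zv(z)\|_2^2$, which is nonnegative. So each of them is $O(\delta)$ in absolute value.

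Consequently, the Gram matrix of $B_P,B_{P'},B_S$ is within $O(\delta)$ of that of $[P,0],[P',0],[S,0]$. This gives $\langle Z_P,Z_{P'}\rangle\approx0$ and $Z_S\approx Z_P+Z_{P'}$. A test pair with $S=I$ gives $\|Z_I\|_2\approx1$. Lemma 3.1 applies once $\delta$ is small enough in terms of $\eta$. □

### 3.4 Putting It All Together

*Proof of Theorem 3.1.* Suppose that a computable $k(n)$ exists. Given a machine $M$, compute $G_M$, $t$ and $g$. For $N=1,2,\dots$ put $m=(3t)^N$ and $n=2^{m^2}$. Stop at the first $N$ for which
$$(6D(n))^{\lceil p\rceil}<(1+g)^N\qquad\text{and}\qquad(2C_0m^2D(n))^m\le n.$$
For fixed $M$ we have $\log D(n)=o(\log\log n)=o(N)$. The search therefore ends, whether or not $M$ halts.

Suppose that $M$ halts. Lemma 3.4, with distortion $2D(n)$, gives a set $\mathcal N$ of at most $n$ matrices. Convert it to a set of states by Lemma 3.5, and map these into $\mathbb M_{k(n)}$ with distortion $D(n)$. Then apply
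$$X\mapsto\begin{pmatrix}0&X\\X^*&0\end{pmatrix},$$
which multiplies all distances by $2^{1/p}$. We have mapped $\mathcal N$ into $\mathbb H_{2k(n)}$ with distortion $2D(n)$, so $\omega_{2k(n)}(G_M)>1-\gamma$. Since $2k(n)$ is computable from $M$, this contradicts Lemma 2.3. □

*Proof of Theorem 3.2.* Use games with a constant number of answers. Then $\eta$ and the $\delta$ of Lemma 3.7 are absolute constants. Put
$$\varepsilon_0=\min(\eta^2/18,\ \delta^2/16).$$
Let $M$ be a halting machine, and fix a solution of $G_M$.

(a) Apply the assumed map $f$ to the at most $3t$ states $\rho_P=P/\operatorname{tr}P$, where $0\ne P\in\mathcal P$. Put $Z_P=(\tau(P)f(\rho_P))^{1/2}$ and $Z_0=0$. For states we have $\langle\sqrt\rho,\sqrt\sigma\rangle=1-d_2(\rho,\sigma)^2/2$ and $d_2\le\sqrt2$. Thus
$$|\langle Z_P,Z_{P'}\rangle-\tau(PP')|\le2\varepsilon_0\qquad\text{for all }P,P'\in\mathcal P.$$
For a test pair this gives $\langle Z_P,Z_{P'}\rangle\le2\varepsilon_0$ and $\|Z_{P+P'}-Z_P-Z_{P'}\|_2^2\le18\varepsilon_0$. Also $\|Z_I\|_2=1$. By Lemma 3.1, $\omega_{k(3t)}(G_M)>1-\gamma$, which contradicts Lemma 2.3.

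(b) Put $u=(\delta/8)^2$, and replace each $z\in\mathcal C$ by the state $\tilde z=uz\oplus(1-u\operatorname{tr}z)$. Squared Bures distances add over direct sums, and the square roots of the last entries differ by at most $4u$. Hence
$$\big|u^{-1/2}d_B(\tilde z,\tilde z')-d_B(z,z')\big|\le4\sqrt u=\delta/2.$$
Let $f$ and $c$ be as assumed for these states. The map $z\mapsto(c^2/u)f(\tilde z)$ changes every Bures distance in $\mathcal C$ by at most $\delta/2+\varepsilon_0/\sqrt u\le\delta$. By Lemma 3.7, $\omega_{k(13t)}(G_M)>1-\gamma$, which again contradicts Lemma 2.3. □

## 4 Rigidity Bounds

### 4.1 Stability of Clarkson's inequality

*Proof of Lemma 3.2.* Put $q=p/2$, $U=X^2$, $V=Y^2$ and $R=U+V$. Both $X$ and $Y$ vanish on the kernel of $R$, so we may assume that $R$ is invertible. Split $\Delta=\Delta_1+\Delta_2$, where
$$\Delta_1=s(\beta-\operatorname{tr}R^q),\qquad\Delta_2=s(\operatorname{tr}R^q-\alpha).$$
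We bound the two parts from below separately. The letter $c$ denotes positive constants depending only on $p$.

We will use the following identity. Let Hermitian matrices $S,S'$ have eigenvalues $a_i,b_j$ and orthonormal eigenvectors $\xi_i,\xi'_j$. The weights $w_{ij}=|\xi_i^*\xi'_j|^2$ form a doubly stochastic matrix, and
$$\operatorname{tr}\varphi(S)\psi(S')=\sum_{i,j}w_{ij}\varphi(a_i)\psi(b_j). \tag{4.1}$$

**The first part.** For $a\ge0$ and $b>0$,
$$s\big(a^q-b^q-qb^{q-1}(a-b)\big)\ge c\,(a^{q/2}-b^{q/2})^2 .$$
To see this, take $b=1$ by homogeneity and divide the left side by $(a^{q/2}-1)^2$. The quotient is positive and continuous for $a\ne1$. It tends to $2|q-1|/q$ as $a\to1$, and to 1 or $\infty$ as $a\to\infty$.

By (4.1), every psd matrix $S$ therefore satisfies
$$s\big(\operatorname{tr}S^q-\operatorname{tr}R^q-q\operatorname{tr}R^{q-1}(S-R)\big)\ge c\,\|S^{q/2}-R^{q/2}\|_2^2 .$$
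Average this over $S=(X+Y)^2$ and $S=(X-Y)^2$. Their mean is $R$, so the linear terms cancel and
$$\Delta_1\ge c\,\|\Phi(X+Y)-R^{q/2}\|_2^2. \tag{4.2}$$

**The second part.** Now let $a_i,b_j,\xi_i,w_{ij}$ refer to the pair $U,V$, and put
$$\Omega=\sum_{i,j}w_{ij}\min(a_i,b_j)^q.$$
We claim that
$$\Delta_2\ge c\,\Omega. \tag{4.3}$$

Suppose first that $q\ge2$. Jensen's inequality gives $\xi_i^*R^{q-1}\xi_i\ge(a_i+\xi_i^*V\xi_i)^{q-1}$. Multiplying by $a_i$ and summing,
$$\operatorname{tr}UR^{q-1}\ge\operatorname{tr}U^q+\sum_{i,j}w_{ij}a_i^{q-1}b_j\ge\operatorname{tr}U^q+\Omega .$$
The same inequality holds with $U$ and $V$ exchanged. Adding the two proves (4.3).

Suppose next that $q<2$, and recall that $q\ne1$. For $a\ge0$,
$$s\,a^q=c\int_0^\infty\Big(\mathbf 1_{q>1}\frac a\lambda-\log\big(1+\frac a\lambda\big)\Big)\lambda^{q-1}d\lambda,$$
since the integral converges, has sign $s$ for $a>0$, and is homogeneous of degree $q$. Apply this to the eigenvalues of $R$, $U$ and $V$. The linear terms cancel, leaving
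$$\Delta_2=c\int_0^\infty\log\frac{\det(I+U/\lambda)\det(I+V/\lambda)}{\det(I+R/\lambda)}\,\lambda^{q-1}d\lambda .$$
With $U_\lambda=U(\lambda I+U)^{-1}$ and $V_\lambda=V(\lambda I+V)^{-1}$, we have
$$I+R/\lambda=(I+U/\lambda)(I-U_\lambda V_\lambda)(I+V/\lambda).$$
The eigenvalues of $U_\lambda V_\lambda$ lie in $[0,1)$. The logarithm in the integral is therefore
$$-\log\det(I-U_\lambda V_\lambda)\ge\operatorname{tr}U_\lambda V_\lambda=\sum_{i,j}w_{ij}\frac{a_ib_j}{(\lambda+a_i)(\lambda+b_j)} .$$
The last fraction is at least $1/4$ when $\lambda\le\min(a_i,b_j)$. Integrating proves (4.3).

**Combining the parts.** By (4.2) and (4.3), both $\Delta_1$ and $\Delta_2$ are nonnegative, so both lie in $[0,\Delta]$. By the Cauchy–Schwarz inequality,
$$\langle\Phi(X),\Phi(Y)\rangle=\sum_{i,j}w_{ij}(a_ib_j)^{q/2}\le\Big(\Omega\sum_{i,j}w_{ij}\max(a_i,b_j)^q\Big)^{1/2}\le\sqrt{\alpha\Omega}. \tag{4.4}$$

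We also have $\xi_i^*R^{q/2}\xi_i\ge a_i^{q/2}$. This follows from operator monotonicity if $q\le2$, and from Jensen's inequality if $q>2$. Thus $\langle R^{q/2},\Phi(X)\rangle\ge\operatorname{tr}U^q$, and similarly for $Y$. Expanding the square gives
$$\|R^{q/2}-\Phi(X)-\Phi(Y)\|_2^2\le\operatorname{tr}R^q-\alpha+2\sqrt{\alpha\Omega}\le\Delta+2\sqrt{\alpha\Omega}. \tag{4.5}$$
When $\alpha,\Delta\le1$, inequalities (4.2)–(4.5) and the triangle inequality give both stated bounds. □

### 4.2 Two midpoints in the Bures distance

We lift the two paths from $\sigma_0$ to $\sigma_1$ to paths of amplitudes. Their endpoints differ by a unitary. We show that this unitary acts on $A$ almost as a reflection, and then that the reflection almost commutes with $A$.

*Proof of Lemma 3.6.* Unmarked norms are Hilbert–Schmidt or Euclidean norms. No step below uses a bound on $\|A\|$.

**Lifting the paths.** Choose amplitudes $E_\pm$ of $\sigma_1$ aligned with $M_\pm$. The norms $\|M_\pm-A\|$ and $\|E_\pm-M_\pm\|$ are at most $r/\sqrt2+\delta$, while
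$$\|E_\pm-A\|\ge d_B(\sigma_0,\sigma_1)\ge\sqrt2\,r-\delta.$$
The parallelogram law and the triangle inequality give
$$2M_\pm\approx A+E_\pm,\qquad\|A-E_\pm\|^2=d_B(\sigma_0,\sigma_1)^2+O(\delta)=2r^2+O(\delta). \tag{4.6}$$

Write $E=E_+$ and $E_-=EU$ with $U$ unitary. By (4.6),
$$E(I-U)\approx2(M_+-M_-),\qquad A(I-U^*)\approx2(M_+-M_-U^*).$$
Both $M_-$ and $M_-U^*$ are amplitudes of $\sigma_-$, so both right sides have norm at least $2r-2\delta$. Also $\|A(I-U^*)\|=\|A(I-U)\|$. Hence, for an absolute $c>0$,
$$\|A(I-U)\|^2+\|E(I-U)\|^2\ge8r^2-O(\delta^c). \tag{4.7}$$

**The unitary is almost a reflection.** Let $U=\sum_ju_jQ_j$ be the spectral decomposition, and put $z_j=\operatorname{tr}(A^*EQ_j)$. For a unitary of the form $W=\sum_jw_jQ_j$,
$$\|A-EW\|^2=\|A\|^2+\|E\|^2-2\sum_j\operatorname{Re}(w_jz_j).$$
By (4.6), both $W=I$ and $W=U$ minimize this up to $O(\delta)$. Write $z_j=|z_j|\theta_j$ with $|\theta_j|=1$. Comparison with $w_j=\bar\theta_j$ gives
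$$\sum_j|z_j||1-\theta_j|^2=O(\delta),\qquad\sum_j|z_j||1-u_j\theta_j|^2=O(\delta).$$
Since $|1-u_j|\le|1-\theta_j|+|1-u_j\theta_j|$, we obtain $\sum_j|z_j||1-u_j|^2=O(\delta)$.

Put $F=A-E$. For any function $\varphi$ on the unit circle with $|\varphi(u)|\le|1-u|$, it follows that
$$\begin{aligned}\|A\varphi(U)\|^2+\|E\varphi(U)\|^2&=\|F\varphi(U)\|^2+2\sum_j|\varphi(u_j)|^2\operatorname{Re}z_j\\&=\|F\varphi(U)\|^2+O(\delta).\end{aligned}\tag{4.8}$$

First take $\varphi(u)=1-u$. By (4.7), $\|F(I-U)\|^2\ge8r^2-O(\delta^c)$. On the other hand,
$$\|F(I-U)\|^2+\|F(I+U)\|^2=4\|F\|^2=8r^2+O(\delta).$$
Therefore $F(I+U)\approx0$.

Next let $Q$ be the sum of the $Q_j$ with $\operatorname{Re}u_j<0$, and take $\varphi(u)=1-u-2\cdot\mathbf 1_{\operatorname{Re}u<0}$. Then $|\varphi(u)|=\min(|1-u|,|1+u|)$, so (4.8) gives
$$\|A(I-U-2Q)\|^2\le\|F(I+U)\|^2+O(\delta)\approx0 .$$
Put $H=(E_++E_-)/2=E(I+U)/2$ and $R=I-Q$. Then
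$$2A-M_+-M_-\approx A-H\approx\tfrac12A(I-U)\approx AQ. \tag{4.9}$$
In particular, $H\approx AR$ and $\|AQ\|=O(1)$.

**The reflection almost commutes with $A$.** For every unitary $W$, (4.6) gives
$$\|AW-E_\pm\|^2-\|A-E_\pm\|^2\ge-O(\delta).$$
The left side is linear in $E_\pm$, so the same inequality holds with $H$ in place of $E_\pm$. Thus $\min_W\|AW-H\|\approx\|A-H\|$. By (4.9), $\min_W\|AW-AR\|\approx\|AQ\|$. Both sides are bounded, so we may square them. Using (2.1) and $\|A\|^2=\|AR\|^2+\|AQ\|^2$, we obtain
$$\|A^2R\|_1-\|AR\|^2\approx0. \tag{4.10}$$

Choose an orthonormal basis $\xi_j$ of the range of $R$ that diagonalizes $RA^4R$, and put $h_j=\|A^2\xi_j\|$. Then $\|A^2R\|_1=\sum_jh_j$. For $a,h\ge0$ we have $(h-a^2)^2\ge h(\sqrt h-a)^2$. Since $A$ is psd, it follows for $h_j>0$ that
$$h_j-\|A\xi_j\|^2=\frac{\|(h_jI-A^2)\xi_j\|^2}{2h_j}\ge\frac12\big\|(\sqrt{h_j}\,I-A)\xi_j\big\|^2\ge\frac12\|QA\xi_j\|^2 .$$
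The last step uses $Q\xi_j=0$. If $h_j=0$, the two outer expressions both vanish.

Summing over $j$ and using (4.10) shows that $QAR\approx0$. Hence $AQ=QAQ+RAQ\approx QAQ$. By (4.9), the psd matrix $Z=QAQ$ has the required property. □

## A Obtaining a strategy from positive matrices

The construction below is the one used for exact correlations in [19]. We keep track of the errors.

*Proof of Lemma 3.1.* Divide all the matrices by $\|Z_I\|_2$. The additivity errors are then at most $2\eta$, and the inner products of test pairs are at most $4\eta$. Put
$$K=Z_I,\qquad Z_{x,a}=Z_{P_{x,a}},\qquad K_x=\sum_aZ_{x,a},\qquad\theta=2\ell\eta\le1.$$
Then $\|K\|_2=1$, and the test pairs of the first kind give $\|K_x-K\|_2\le\theta$. In particular, $\|Z_{x,a}\|_2\le\|K_x\|_2\le2$.

Define $M_{x,a}=K_x^{-1/2}Z_{x,a}K_x^{-1/2}$ on the range of $K_x$, and add the projection onto the kernel of $K_x$ to $M_{x,1}$. For each $x$ these matrices form a measurement, and $Z_{x,a}=K_x^{1/2}M_{x,a}K_x^{1/2}$.

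Let the players share the unit vector in $\mathbb C^k\otimes\mathbb C^k$ whose coefficient matrix is $K$. The first player uses the measurements $M_{x,a}$, and the second uses their transposes. On questions $x,y$, the answers $a,b$ occur with probability
$$\operatorname{tr}(KM_{x,a}KM_{y,b})=\langle W_{x,a},W_{y,b}\rangle,\qquad\text{where }W_{x,a}=K^{1/2}M_{x,a}K^{1/2}.$$
Note that $\|W_{x,a}\|_2\le1$.

For psd matrices $S,S'$ one has $\|S^{1/2}-S'^{1/2}\|_4\le\|S-S'\|_2^{1/2}$ [4, Theorem X.1.3]. Hölder's inequality now gives
$$\|W_{x,a}-Z_{x,a}\|_2\le\|K^{1/2}-K_x^{1/2}\|_4\big(\|K^{1/2}\|_4+\|K_x^{1/2}\|_4\big)\le3\sqrt\theta .$$
For a losing tuple, therefore,
$$\langle W_{x,a},W_{y,b}\rangle\le\langle Z_{x,a},Z_{y,b}\rangle+9\sqrt\theta\le4\eta+9\sqrt\theta\le10\sqrt\theta.$$
Each pair of questions has at most $\ell^2$ losing pairs of answers. The strategy thus loses with probability at most $10\ell^2\sqrt\theta=\gamma/\sqrt2<\gamma$. □
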